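# Learnable Classes Are Searchable: Nearest Neighbors in Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sets of small doubling dimension admit fast approximate nearest neighbor search. Bshouty, Li and Long showed that a class of small VC-dimension can have arbitrarily large doubling dimension. We prove that such a class can be searched quickly nevertheless. A set of $n$ vectors in $\{0,1\}^N$ of VC-dimension $d$ can be preprocessed in time $(1/\eta)^{O(d)}nN$, after which a $(1+\eta)$-approximate nearest neighbor of an arbitrary query can be found in time $(1/\eta)^{O(d)}N$. Both bounds omit polylogarithmic factors whose exponent is independent of $d$.

The same bounds hold for real vectors of pseudo-dimension $d$ under every fixed $\ell_p$ norm with $1\le p<\infty$, including the Euclidean norm.

Under the Strong Exponential Time Hypothesis, we show that the exponent $O(d)$ is optimal, that $p=\infty$ must be excluded, and that a class of classifiers admits search of this efficiency if and only if it is PAC learnable.

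*Key words:* nearest neighbor search, VC-dimension, pseudo-dimension, doubling dimension, locality-sensitive hashing, PAC learning.

## 1. Introduction

A class of classifiers, evaluated on $N$ objects, is a set $F\subseteq\{0,1\}^N$. Finding the classifier that makes the fewest errors on a labeling $y$ means finding the nearest neighbor of $y$ in $F$. The VC-dimension of $F$ controls how many examples are needed for learning. We show that it also controls how long this search takes, once $F$ has been preprocessed.

The usual condition under which nearest neighbor search is easy is a bound on the doubling dimension $\mathrm{ddim}(F)$. This is the logarithm of the number of balls needed to cover a ball of twice their radius. After near-linear preprocessing, a $(1+\eta)$-approximate nearest neighbor can be found with

$$(1/\eta)^{O(\mathrm{ddim}(F))}\log\Phi \tag{1}$$

distance evaluations, where $\Phi$ is the ratio of the largest distance in $F$ to the smallest [18] (see also [8, 16]). Algorithms that only evaluate distances cannot avoid the exponential dependence on the doubling dimension [19].

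Bshouty, Li and Long [10] applied the doubling dimension to learning, and proved that the VC-dimension does not bound it, even for halfspaces (see [20] for further bounds). In their examples all distances are within a factor of two of one another, so (1) is no better than a scan of $F$. They asked whether these examples could be circumvented to give bounds in terms of the VC-dimension alone. For sample complexity, which was their concern, the optimal bound was later found by Hanneke [14]. We answer the corresponding question for search.

We show that if $|F|=n$ and $F$ has VC-dimension at most $d$, then $(1+\eta)$-approximate queries can be answered with

$$\text{preprocessing time }\ \tilde O\big((1/\eta)^{O(d)}\,nN\big)\quad\text{and query time }\ \tilde O\big((1/\eta)^{O(d)}\,N\big). \tag{2}$$

Here $\tilde O$ hides a fixed power of $\log(nN\Phi)$. One distance evaluation takes time $N$, so up to logarithms this is (1) with the VC-dimension in place of the doubling dimension. Nothing is assumed about the query.

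We prove (2) for every $F\subseteq\mathbf R^N$ of pseudo-dimension at most $d$, under any fixed $\ell_p$ norm with $p<\infty$. For example, vectors of the form $(\phi(w\cdot x_1),\dots,\phi(w\cdot x_N))$, with $w\in\mathbf R^k$ and a fixed monotone $\phi$, have pseudo-dimension at most $k$ [6]. One consequence of (2) is that a $(1+\eta)$-approximate minimum spanning tree of such a set can be computed in time nearly linear in the input size.

To our knowledge, the best previous bounds for these sets were those for arbitrary sets. For $p\in\{1,2\}$, hashing gives query time $n^{1-\Theta(\eta)}$ with nearly quadratic space, or $n^{1-\Theta(\eta^2)}$ with nearly linear space [15, 5, 4]. For fixed $d$ and $\eta$, (2) replaces these polynomial factors by polylogarithmic ones. Bounded VC-dimension has given polynomial savings in range searching [11] and matrix-vector multiplication [3]. The range searching results need the query balls to have small VC-dimension on the data, which does not follow from our assumption: the $N$ unit vectors have VC-dimension one, but balls shatter them.

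We then prove three limitations, assuming the Strong Exponential Time Hypothesis (SETH). The exponent $O(d)$ in (2) cannot be replaced by $o(d)$. No such bound holds for $\ell_\infty$. Finally, no class of infinite VC-dimension can be searched this quickly, so searchability and PAC learnability coincide.

The difficulty is that a ball may contain arbitrarily many well-separated members of $F$, so a query cannot afford to examine a cover of it. We deal with this in two steps.

The first step repeatedly halves the radius of a ball containing the query and its nearest neighbor. We treat the query as a target function, look up two members of $F$ that are consistent with it on small random samples, and move the center to the coordinatewise median of these two and the old center. Combining three classifiers to cancel their errors is an idea from optimal PAC learning [23, 14, 2, 21]. Hashing by sampled coordinates is due to Indyk and Motwani (see [15]), and recentering is a feature of data-dependent hashing [5]. For $p>1$ we use the Mazur map, which Bartal and Gottlieb [7] also applied to shrink a search radius.

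The second step starts from a ball whose radius is comparable to the nearest neighbor distance. Although this ball may be crowded, its members have only $(1/\eta)^{O(d)}$ essentially different behaviors on the region that matters to any one query. The region depends on the query, so these behaviors cannot be listed in advance. We recover them at query time from stored low-order counts, using a lemma of Frankl and Pach [13].

## 2. Preliminaries

### 2.1. Nearest neighbors

Fix $p\in[1,\infty)$, and write $\|\cdot\|$ for the $\ell_p$ norm and $B(h,R)$ for a closed ball. Constants, including those in $O(\cdot)$, depend only on $p$ unless stated otherwise. The Hamming distance is the case of binary vectors and $p=1$.

The input is a set $F\subseteq\mathbf R^N$ of $n\ge2$ vectors, listed in some order. It is scaled so that distances between distinct members lie in $[1,\Phi]$, for a given $\Phi\ge4$. For binary vectors we may take $\Phi=4N$.

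A *$c$-approximate nearest neighbor* of $y\in\mathbf R^N$ is a $g\in F$ with $\|g-y\|\le c\min_{f\in F}\|f-y\|$. A randomized data structure *solves $c$-approximate search* if, for each fixed $y$, it returns such a $g$ with probability at least $2/3$. Taking the best answer from $O(\log(1/\delta))$ independent copies raises this probability to $1-\delta$.

We count real arithmetic operations, comparisons, $p$th powers and random draws at unit cost. Time bounds are expectations over the random choices made in preprocessing. Space is bounded by preprocessing time.

### 2.2. Norms, VC-dimension and pseudo-dimension

The *trace* of a set $A$ on a set $Y$ is $A\cap Y$. The *VC-dimension* of a family of sets is the largest size of a $Y$ all of whose subsets are traces. The *pseudo-dimension* of $F$ is the VC-dimension of the sets

$$\{(i,s)\in\{1,\dots,N\}\times\mathbf R: s\le f_i\},\qquad f\in F.$$

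For binary vectors this is the usual VC-dimension of $F$. Our algorithms are given an upper bound $d$ on the pseudo-dimension. We may assume that $1\le d\le\log_2 n$.

We will represent vectors by sets. Let $\Omega=\{1,\dots,N\}\times[-1,1]$, and let $\mu$ be Lebesgue measure on each of its $N$ intervals. Put $\sigma(u)=\mathrm{sign}(u)|u|^p$. For $\|a\|\le1$, define

$$\Lambda(a)=\{(i,s)\in\Omega:\ 0<s\le\sigma(a_i)\ \text{ or }\ \sigma(a_i)<s\le0\}.$$

This is the Mazur map from $\ell_p$ to $\ell_1$, followed by a unary encoding. We write $\mathrm{med}$ for the coordinatewise median of three vectors, and $\triangle$ for symmetric difference.

**Lemma 1.** *Let $\|a\|,\|b\|\le1$.*

1. $\mu(\Lambda(a))=\|a\|^p$.
2. $2^{1-p}\|a-b\|^p\le\mu(\Lambda(a)\triangle\Lambda(b))\le2p\|a-b\|$.
3. $\Lambda(\mathrm{med}(0,a,b))=\Lambda(a)\cap\Lambda(b)$.
4. *For any $h$ and $R>0$, the sets $\Lambda((f-h)/R)$ with $f\in F\cap B(h,R)$ form a family of VC-dimension at most $d$.*

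**Proof:** Parts 1 and 3 follow from the definition, one coordinate at a time.

The measure in part 2 equals $\sum_i|\sigma(a_i)-\sigma(b_i)|$, and for real $u,v$,

$$2^{1-p}|u-v|^p\le|\sigma(u)-\sigma(v)|\le p|u-v|\max(|u|,|v|)^{p-1}.$$

The left inequality follows from superadditivity of $x^p$ when the signs agree, and from convexity when they differ. The right inequality is the mean value theorem. Now sum over $i$. For the upper bound, use Hölder's inequality and $\sum_i\max(|a_i|,|b_i|)^p\le2$.

For part 4, note that $\Lambda((f-h)/R)$ is the symmetric difference of a fixed set with $\{(i,s)\in\Omega:h_i+R\sigma^{-1}(s)\le f_i\}$. Taking symmetric differences with a fixed set preserves the VC-dimension. □

### 2.3. Probability

A *sample of rate $\lambda$* is a Poisson process $S$ on $\Omega$ with intensity $\lambda\mu$. Its restrictions to disjoint sets are independent. The size of $S\cap Y$ is Poisson with mean $\lambda\mu(Y)$, and given this size, the points are independent and uniform in $Y$. In particular, $S$ misses $Y$ with probability $e^{-\lambda\mu(Y)}$.

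We use the classical bound for consistent hypotheses [9]. For a class of VC-dimension at most $d$, any target in the class, any distribution, and $\epsilon,\delta\in(0,1/2]$, a sample of size

$$O\left(\frac1\epsilon\left(d\ln\frac1\epsilon+\ln\frac1\delta\right)\right) \tag{3}$$

ensures, with probability at least $1-\delta$, that every consistent member of the class has error at most $\epsilon$.

**Lemma 2.** *There is an absolute constant $c_1\ge16$ with the following property. Let $\mathcal A$ be a finite family of measurable subsets of $\Omega$ of VC-dimension at most $d$, and let $A\in\mathcal A$. Suppose that $\mu(Y)\le V$, $0<\alpha\le V/2$ and $0<\delta\le1/2$. Let $S$ be a sample of rate*

$$\lambda\ge\frac{c_1}{\alpha}\left(d\ln\frac V\alpha+\ln\frac1\delta\right).$$

*Then, with probability at least $1-\delta$, every $G\in\mathcal A$ with the same trace as $A$ on $S\cap Y$ satisfies $\mu((A\triangle G)\cap Y)\le\alpha$.*

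**Proof:** Let $v=\mu(Y)$. We may assume that $v>\alpha$. Let $m$ be the sample size (3) for error $\alpha/(2v)$ and failure probability $\delta/2$. If $c_1$ is large enough, then $\lambda v\ge2m$ and $\lambda v\ge8\ln(2/\delta)$. The Chernoff bound gives

$$\Pr[|S\cap Y|<m]\le e^{-\lambda v/8}\le\delta/2.$$

When $|S\cap Y|\ge m$, apply (3) to the uniform distribution on $Y$. □

## 3. A constant-factor bound using medians

In this section we build a random tree that locates the nearest neighbor up to a constant factor. It has two parameters, $K$ and $t_{\max}\ge\Phi$. Put

$$R_j=2^{-j}Kt_{\max},\qquad L=\lceil\log_2(4R_0)\rceil,\qquad\alpha=8^{-p}/2,\qquad\lambda=c_2(d+\ln L).$$

The constant $c_2$ is chosen so that Lemma 2 applies with this $\alpha$, with $V=2$ and with $\delta=1/(4L)$. We require

$$K\ge K_0=\max\{2p/\alpha,\ 8pc_2\}.$$

Both $c_2$ and $K_0$ depend only on $p$.

The *median tree* has levels $0,\dots,L$. A node $v$ at level $j$ has radius $R_j$, a center $h_v\in\mathbf R^N$, and a nonempty set $F_v\subseteq F\cap B(h_v,R_j)$. The root holds all of $F$ and is centered at the first member of $F$.

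For each $j<L$, draw two samples $S_j,S_j'$ of rate $\lambda$, all independently. For a node $v$ at level $j$ and a point $z\in B(h_v,R_j)$, write $\Lambda_v(z)=\Lambda((z-h_v)/R_j)$. The *key* of $z$ at $v$ is

$$\big(\Lambda_v(z)\cap S_j,\ \Lambda_v(z)\cap S_j'\big).$$

For each key that occurs in $F_v$, form a child of $v$ as follows.

- Let $g$ be the first member of $F_v$ whose key has the same first component. Let $g'$ be the first member of $F_v$ whose key has the same second component.
- The center of the child is $\mathrm{med}(h_v,g,g')$.
- The child holds the members of $F_v$ that have this key and lie within $R_{j+1}$ of its center. If there are none, the child is omitted.

The sets at each level are disjoint. Since $R_L\le1/4$, a node at level $L$ holds a single member.

A query $y$ starts at the root. It *visits* the current node if it lies in the ball of that node, and it then moves to the child with its own key. It stops if it is outside the ball or if there is no such child.

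Computing a key takes time $O(\lambda N)$. Using search trees for the keys, building the tree takes time $O(L\lambda nN\log n)$, and following a query takes time $O(L\lambda N\log n)$.

**Lemma 3.** *Let $f\in F$ and $y\in\mathbf R^N$, with $t=\|f-y\|\le t_{\max}$. With probability at least*

$$\frac12\exp\left(-\frac{K_0}{K}(d+\ln L)\right),$$

*the query $y$ visits a node $v$ with $f\in F_v$ such that either $F_v=\{f\}$ or the radius of $v$ is less than $Kt$.*

**Proof:** The query visits the root, since $t+\Phi\le R_0$. Let $J$ be the first level with $R_J<Kt$, or let $J=L$ if there is no such level. It suffices to show that $y$ and $f$ stay together down to level $J$.

Fix $j<J$ and condition on the samples of the earlier levels. Suppose that $y$ visits a node $v$ at level $j$ with $f\in F_v$. Put

$$A=\Lambda_v(f),\qquad W=\Lambda_v(f)\triangle\Lambda_v(y).$$

By Lemma 1, $\mu(W)\le2pt/R_j\le2p/K\le\alpha$. Let $E$ be the event that $S_j$ and $S_j'$ both miss $W$. Then

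$$\Pr[E]\ge\exp(-4p\lambda t/R_j). \tag{4}$$

On $E$, the points $y$ and $f$ have the same key. Conditioning on $E$ does not change the joint distribution of the two samples outside $W$.

Condition on $E$. Let $g,g'$ be the two members selected for the key of $f$, and put $G=\Lambda_v(g)$ and $G'=\Lambda_v(g')$. We first bound the part of $A$ that $G$ omits. Lemma 2, applied to $S_j$ with $Y=A\setminus W$, shows that with probability at least $1-1/(4L)$,

$$\mu\big((A\triangle G)\cap(A\setminus W)\big)\le\alpha. \tag{5}$$

The set $G\setminus A$ may still be large. However, $G$ is determined by $S_j$, and it has measure at most one because $g\in F_v$. We can therefore condition on $S_j$ and apply Lemma 2 to $S_j'$ with $Y=(A\cup G)\setminus W$, which has measure at most two. With probability at least $1-1/(4L)$,

$$\mu\big((A\triangle G')\cap((A\cup G)\setminus W)\big)\le\alpha. \tag{6}$$

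Consider a point of $A\triangle(G\cap G')$ outside $W$. If it lies in $A\setminus G$, it is counted in (5). Otherwise it lies in $A\setminus G'$ or in $(G\cap G')\setminus A$, and is counted in (6). Thus (5) and (6) imply

$$\mu(A\triangle(G\cap G'))\le3\alpha.$$

Let $h'=\mathrm{med}(h_v,g,g')$. By Lemma 1, $\Lambda_v(h')=G\cap G'$, and

$$\left(\frac{\|f-h'\|}{R_j}\right)^p\le2^{p-1}\cdot3\alpha\le4^{-p}.$$

Since $t\le R_j/4$, both $f$ and $y$ lie within $R_j/2$ of $h'$. So the child holds $f$, and $y$ visits it.

It remains to multiply over the levels. The radii decrease geometrically and $R_{J-1}\ge Kt$, so $\sum_{j<J}t/R_j\le2/K$. By (4), all $J$ steps succeed with probability at least

$$\left(1-\frac1{2L}\right)^L\exp(-8p\lambda/K)\ \ge\ \frac12\exp\left(-\frac{K_0}{K}(d+\ln L)\right).$$

□

The tree alone gives a trade-off between time and approximation.

**Theorem 4.** *Suppose $F$ has pseudo-dimension at most $d$, and let $c\ge2K_0$. Then $c$-approximate search can be solved with preprocessing time $\tilde O(\tau nN)$ and query time $\tilde O(\tau N)$, where*

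$$\tau=(2^d\log_2\Phi)^{O(1/c)}.$$

**Proof:** Take $K=c/2$ and $t_{\max}=\Phi$. Build $\lceil4\exp(K_0(d+\ln L)/K)\rceil=O(\tau)$ independent trees. This number is already constant when $c=2K_0(d+\log_2\Phi)$, so we may assume that $c$ is no larger, and then $L=\tilde O(1)$.

Given $y$, collect one arbitrary member of $F$ and one member of each visited node, and return the closest. Let $t$ be the nearest neighbor distance. If $t>\Phi$, every member of $F$ is within $2t$ of $y$. Otherwise, with probability at least $1-e^{-2}$, the event of Lemma 3 holds for the nearest neighbor in some tree. Every member of the resulting node is within $2Kt=ct$ of $y$. □

Hashing by sampled coordinates uses $n^{O(1/c)}$ tables for arbitrary binary vectors [15]. Theorem 4 replaces $n$ by $2^d\log_2\Phi$.

## 4. The main upper bound

To improve the factor to $1+\eta$, we need to search inside a node. The next lemma lists the traces of a family on a query set without examining the members of the family one at a time.

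**Lemma 5.** *Let $k\ge d+1$ and $M=\sum_{i=0}^{d+1}\binom ki$. Consider subsets of a finite ordered set, each of size at most $k$, that form a family of VC-dimension at most $d$. They may repeat, but they carry distinct labels from $\{1,\dots,n\}$. There is a deterministic data structure supporting each of the following operations in time $(M\log n)^{O(1)}$:*

- *insert or delete a labeled set;*
- *given a set $Q$ with $|Q|\le k$, output one label for each distinct trace of the stored sets on $Q$.*

**Proof:** See Appendix A. □

We use it to search the unit ball with a small additive error.

**Lemma 6.** *Let $P$ be a set of at most $n$ vectors in $B(0,1)$, of pseudo-dimension at most $d$, and let $0<\theta\le1/2$. There is a randomized data structure with preprocessing time $\tilde O((1/\theta)^{O(d)}|P|N)$ and query time $\tilde O((1/\theta)^{O(d)}N)$ that has the following property. For each $b\in B(0,1)$ and $a^*\in P$, with probability at least $1/2$, the query $b$ returns an $a\in P$ with*

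$$\|a-b\|^p\le\|a^*-b\|^p+\theta.$$

**Proof:** Put

$$\gamma=\frac{\theta}{4p2^p},\qquad V=2\gamma^{-p},\qquad\alpha'=(\gamma/2)^p,$$

$$\lambda'=\frac{c_1}{\alpha'}\left(d\ln\frac V{\alpha'}+\ln6\right),\qquad k=\lceil6\lambda'V\rceil.$$

Draw a sample $T$ of rate $\lambda'$, and discard each $a\in P$ with $|\Lambda(a)\cap T|>k$. Divide the remaining vectors into at most $4/\theta+1$ groups according to the value of $\lfloor4\|a\|^p/\theta\rfloor$. For each group, store the sets $\Lambda(a)\cap T$ as in Lemma 5.

Given $b$, define

$$Y=\{(i,s)\in\Omega:|s|\le|b_i/\gamma|^p\},$$

so that $\mu(Y)\le V$. If $|Y\cap T|>k$, return nothing. Otherwise, obtain from each group one vector for each trace on $Y\cap T$, and return the closest of these to $b$.

We have $d+1\le k\le d(1/\theta)^{O(1)}$. Therefore

$$M\le\left(\frac{ek}{d+1}\right)^{d+1}=(1/\theta)^{O(d)},$$

which gives the time bounds.

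We turn to correctness. By Markov's inequality, $a^*$ is discarded with probability at most $1/6$, and $|Y\cap T|>k$ with probability at most $1/6$. The conclusion of Lemma 2 for $\Lambda(a^*)$ and $Y$ fails with probability at most $1/6$. Suppose that none of these events occurs. Then the group of $a^*$ supplies a vector $a$ with

$$\|a\|^p\le\|a^*\|^p+\theta/4,\qquad\mu\big((\Lambda(a)\triangle\Lambda(a^*))\cap Y\big)\le\alpha'. \tag{7}$$

Define $\Psi(z)=\|z-b\|^p-\|z\|^p$. We will show that $\Psi(z)$ is nearly determined by $\Lambda(z)\cap Y$.

For $z\in B(0,1)$, obtain $\bar z$ by clipping each $z_i$ to the interval $[-|b_i|/\gamma,\ |b_i|/\gamma]$. Then $\Lambda(\bar z)=\Lambda(z)\cap Y$ up to a null set. If clipping changes coordinate $i$, then both $u=z_i$ and $u=\bar z_i$ satisfy $|b_i|\le\gamma|u|$, and hence

$$\big||u-b_i|^p-|u|^p\big|\le p|b_i|(2|u|)^{p-1}\le p2^{p-1}\gamma|z_i|^p.$$

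Summing over both values of $u$ and over the changed coordinates gives

$$|\Psi(z)-\Psi(\bar z)|\le p2^p\gamma=\theta/4. \tag{8}$$

By (7) and Lemma 1, $\|\bar a-\bar a^*\|^p\le2^{p-1}\alpha'\le\gamma^p$. On the unit ball, $\Psi$ is Lipschitz with constant $p2^{p-1}+p\le p2^p$. Thus

$$|\Psi(\bar a)-\Psi(\bar a^*)|\le\theta/4. \tag{9}$$

Applying (8) to $a$ and $a^*$, together with (9), gives $\Psi(a)\le\Psi(a^*)+3\theta/4$. Adding the first inequality of (7) completes the proof. □

We can now prove the main theorem.

**Theorem 7.** *Fix $1\le p<\infty$. Suppose $F\subseteq\mathbf R^N$ has $n$ members and pseudo-dimension at most $d$, and let $0<\eta\le1/2$. Then $(1+\eta)$-approximate search in $\ell_p$ can be solved with preprocessing time and space*

$$\tilde O\big((1/\eta)^{O(d)}\,nN\big)$$

*and query time*

$$\tilde O\big((1/\eta)^{O(d)}\,N\big).$$

**Proof:** Take $K=K_0$, $t_{\max}=\Phi/\eta$ and $\theta=\eta K_0^{-p}$. Build $\lceil8e^dL\rceil$ independent median trees. At each node $v$, of radius $R$, build the structure of Lemma 6 for $\{(g-h_v)/R:g\in F_v\}$, using fresh randomness. This set has pseudo-dimension at most $d$.

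A query $y$ follows its path in each tree and submits $(y-h_v)/R$ at each node that it visits. It returns the closest of the members found and one arbitrary member of $F$.

In each tree, a member of $F$ belongs to at most $L+1$ nodes, and a query visits at most $L+1$ nodes. Since $L=O(\log(\Phi/\eta))$ and $e^d(1/\theta)^{O(d)}=(1/\eta)^{O(d)}$, the time bounds follow.

Let $f$ be a nearest neighbor of $y$, at distance $t$. If $t>\Phi/\eta$, every member of $F$ is within $t+\Phi\le(1+\eta)t$ of $y$.

Otherwise, consider one tree. With probability at least $e^{-d}/(2L)$, the query visits a node $v$ as in Lemma 3. Given the tree, Lemma 6 supplies, with probability at least $1/2$, a member $g\in F_v$ such that

$$\|g-y\|^p\le t^p+\theta R^p.$$

If $F_v=\{f\}$, then $g=f$. If not, then $R<K_0t$, and the right side is at most $(1+\eta)t^p$. In both cases $g$ is a $(1+\eta)$-approximate nearest neighbor.

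Each tree therefore succeeds with probability at least $e^{-d}/(4L)$, and all of them fail with probability at most $e^{-2}<1/3$. □

## 5. Applications

Let $H$ be a class of classifiers of VC-dimension $d$, and suppose that its behaviors on $m$ unlabeled examples have been listed and preprocessed. There are at most $(m+1)^d$ of them. When labels arrive, however noisy, Theorem 7 finds a member of $H$ with at most $1+\eta$ times the minimum number of training errors, in time $(1/\eta)^{O(d)}m\log^{O(1)}m$. The case $p=2$ gives the corresponding statement for least squares regression over a listed class.

The theorem also gives exact search at small Hamming distance. If the nearest neighbor is within an integer distance $t\ge1$, then $\eta=1/(t+1)$ forces an exact answer. The overhead $(t+1)^{O(d)}$ is polynomial in $t$. For arbitrary dictionaries, the structure of Cole, Gottlieb and Lewenstein [12] has overhead $(O(\log n))^t/t!$.

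As with doubling metrics, the set may change over time.

**Corollary 8.** *Consider a sequence of insertions, deletions and queries that is fixed independently of the random choices. Suppose that $n$, $d$ and $\Phi$ are known bounds for the set of all vectors ever inserted. Then each operation can be performed in time $\tilde O((1/\eta)^{O(d)}N)$, and each query has the guarantee of Theorem 7 for the current set.*

**Proof:** Order the vectors by their first insertion. The path of a vector through a median tree depends only on that vector and earlier ones. An insertion therefore extends each tree along one path, and updates the structures of Lemma 5 on that path. A deletion removes the vector from those structures but leaves the trees unchanged. Lemma 3 holds for every $f$ ever inserted, and Lemma 6 applies to the current members of each node. So the proof of Theorem 7 applies with $f$ the nearest current vector. □

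**Corollary 9.** *Under the hypotheses of Theorem 7, a spanning tree of $F$ of weight at most $1+\eta$ times the minimum can be computed, with probability at least $2/3$, in time $\tilde O((1/\eta)^{O(d)}nN)$.*

**Proof:** We use a standard reduction based on Borůvka's algorithm (compare [15]). In each round, number the current components. For each bit position and bit value, build $O(\log n)$ fresh search structures on the vectors whose component number has that value in that position. Each vector queries the structures for the opposite values of its own bits. With high probability, this gives every component an outgoing edge within a factor $1+\eta$ of its shortest one.

Regard these edges as arcs between components, and remove one arc from each directed cycle. What remains is a rooted forest in which every tree has at least two components. Add its edges in order of distance from the roots. There are at most $\log_2n$ rounds.

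To bound the weight, maintain a spanning tree consisting of the edges added so far and uncharged edges of a fixed minimum spanning tree. When the edge $e$ chosen by a component $C$ is added, no previously added edge leaves $C$. If $e$ is already in the maintained tree, charge it to itself. Otherwise $e$ closes a cycle containing another edge $e'$ that leaves $C$. Replace $e'$ by $e$, and charge $e$ to $e'$. Each edge of the minimum spanning tree is charged once, by an edge at most $1+\eta$ times as long. □

## 6. Lower bounds

This section assumes SETH for bounded-error randomized algorithms. We use two of its consequences.

**Lemma 10** ([17, 24, 22]). *Assume SETH. For each $\delta>0$ there are $\kappa,\eta>0$ such that neither of the following problems can be solved in time $O(m^{2-\delta})$, given two sets of $m$ binary vectors of length at most $\kappa\log_2m$:*

1. *decide whether some pair, with one vector from each set, is orthogonal;*
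2. *approximate the smallest Hamming distance of such a pair within a factor $1+\eta$.*

### 6.1. The exponent and the norm

The encoding below, in which one side names a block and the other lists the blocks that it accepts, is familiar from hardness results for inner product search [1]. The observation we need is that the first side has small VC-dimension.

**Theorem 11.** *Assume SETH. Fix $C\ge1$, $\beta\in(0,1]$ and a nonnegative function $\phi(d)=o(d)$. Neither of the following can hold for every $d$, for all sets $F\subseteq\{0,1\}^N$ of VC-dimension at most $d$. The implied constants may depend on $d$.*

1. *For a fixed $p<\infty$ and all $\eta\in(0,1/2]$, $(1+\eta)$-approximate search in $\ell_p$ can be solved with preprocessing time $O((nN)^C\eta^{-\phi(d)})$ and query time $O(n^{1-\beta}N^C\eta^{-\phi(d)})$.*
2. *In $\ell_\infty$, $2$-approximate search can be solved with preprocessing time $O((nN)^C)$ and query time $O(n^{1-\beta}N^C)$.*

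**Proof:** Take $\kappa$ from Lemma 10 for $\delta=\beta/(4C)$, and consider an instance of the orthogonality problem. Padding with zeros, split each vector $u$ into $d$ blocks $u^1,\dots,u^d$ of length $\ell=\lceil\kappa\log_2m/d\rceil$. Use coordinates indexed by pairs $(j,z)$ with $1\le j\le d$ and $z\in\{0,1\}^\ell$. Then $N=d2^\ell=O(m^{\kappa/d})$.

For $u$ in the first set and $w$ in the second, define binary vectors by

$$f_u(j,z)=1\iff z=u^j,\qquad y_w(j,z)=1\iff z\cdot w^j=0.$$

Each $f_u$ has exactly $d$ ones, so these vectors have VC-dimension at most $d$. For $p<\infty$,

$$\|f_u-y_w\|^p=\|y_w\|^p+d-2\,|\{j:u^j\cdot w^j=0\}|.$$

Thus, if any $u$ is orthogonal to $w$, every nearest neighbor of $y_w$ comes from such a $u$. The displayed quantity is an integer between $0$ and $N$. For $\eta=1/(4pN)$ we have $(1+\eta)^p<1+1/N$, so approximate search is exact.

For $p=\infty$, subtract $1/2$ from every coordinate of $y_w$. Its distance from $f_u$ is then $1/2$ if $u\cdot w=0$, and $3/2$ otherwise. So $2$-approximate search finds an orthogonal $u$ whenever there is one.

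In either case, divide the first set into groups of size at most $n=\lceil m^{1/(2C)}\rceil$. Build $O(\log m)$ structures for each group, and submit every query to every structure. This solves the instance with bounded error in time

$$O\Big(\big(m^{3/2}+m^{2-\beta/(2C)}\big)\,m^{\kappa(C+\phi(d))/d}\log m\Big).$$

For a sufficiently large constant $d$ this is $O(m^{2-\beta/(4C)})$, contradicting Lemma 10. □

### 6.2. Searchability and learnability

Let $H$ be a class of classifiers on any domain. A *finite restriction* of $H$ is a subset of $\{(h(x_1),\dots,h(x_N)):h\in H\}$, for some $x_1,\dots,x_N$. Call $H$ *searchable* if, for each fixed $\eta>0$, $(1+\eta)$-approximate Hamming search on its finite restrictions can be solved with preprocessing time $nN\log^{O(1)}(nN)$ and query time $N\log^{O(1)}(nN)$.

**Theorem 12.** *Every class of finite VC-dimension is searchable. Assuming SETH, no other class is.*

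**Proof:** The first statement is Theorem 7. If $H$ has infinite VC-dimension, then every set of binary vectors is a finite restriction of $H$. If $H$ were searchable, we could build $O(\log m)$ structures for the first set in Lemma 10 and query them with each member of the second. For every fixed $\kappa$ and $\eta$, this would solve the second problem of that lemma in time $m\log^{O(1)}m$. □

Under the usual measurability conditions, finite VC-dimension is equivalent to PAC learnability with no restriction on computation [9]. Under SETH, then, the learnable classes are exactly the searchable ones.

## 7. Conclusion

The examples of Bshouty, Li and Long show that classes of small VC-dimension can be arbitrarily crowded. This crowding defeats algorithms that only measure distances, but it does not obstruct algorithms that can read coordinates.

Structures for doubling metrics retain three advantages over ours. They can be deterministic, they need not be told the dimension, and their size is independent of $\eta$. We do not know whether any of these can be achieved together with the bounds of Theorem 7. Theorem 11 shows only that preprocessing and query time cannot both avoid the factor $(1/\eta)^{\Omega(d)}$.

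It would also be useful to handle data that are merely close to an unknown set of small pseudo-dimension, with an additive error proportional to the perturbation. Our proof does not cover this case, because small perturbations can greatly increase the dimension.

## A. Proof of Lemma 5

Weights on a family of VC-dimension $d$ are determined by their moments of order at most $d$. This is the lemma of Frankl and Pach [13], and we include its short proof.

**Claim 13.** *Let $\mathcal B$ be a family of subsets of a finite set $Q$, of VC-dimension at most $d$. Suppose that $w:\mathcal B\to\mathbf R$ satisfies*

$$\sum_{B\in\mathcal B,\ B\supseteq Z}w(B)=0 \tag{10}$$

*for all $Z\subseteq Q$ with $|Z|\le d$. Then $w=0$.*

**Proof:** We show by induction on $|Z|$ that (10) holds for every $Z\subseteq Q$. If $|Z|>d$, some $Z_0\subseteq Z$ is not a trace of $\mathcal B$ on $Z$. By inclusion-exclusion,

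$$0=\sum_{B:\,B\cap Z=Z_0}w(B)=\sum_{Z_0\subseteq Z'\subseteq Z}(-1)^{|Z'\setminus Z_0|}\sum_{B\supseteq Z'}w(B).$$

The terms with $Z'\ne Z$ vanish by induction, so the term with $Z'=Z$ vanishes too. If $w$ were nonzero, taking $Z$ to be an inclusion-maximal member of its support would contradict (10). □

We now describe the data structure. Arrange the labels $1,\dots,n$ as the leaves of an implicit balanced binary tree, so that each of its nodes is an interval $I$ of labels. For each such $I$ and each set $Z$ with $|Z|\le d+1$, let $\nu_I(Z)$ be the number of stored sets that have a label in $I$ and contain $Z$. Keep the nonzero counts in a balanced search tree.

An insertion or deletion changes $O(M\log n)$ counts, and at most $O(nM\log n)$ counts are nonzero. Since $d<k\le M$, an update takes time $(M\log n)^{O(1)}$.

Let $Q=\{q_1,\dots,q_r\}$ be a query, and put $Q_j=\{q_1,\dots,q_j\}$. Fix an interval $I$. For $B\subseteq Q_j$, let $w_j(B)$ be the number of stored sets with a label in $I$ whose trace on $Q_j$ is $B$. Let $\mathcal B_j$ be the support of $w_j$. It has VC-dimension at most $d$.

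We compute $w_0,\dots,w_r$ in turn, starting from $w_0(\emptyset)=\nu_I(\emptyset)$. Suppose that $w_{j-1}$ is known. Each set counted by $w_{j-1}(B)$ either contains $q_j$ or does not. It therefore suffices to find the numbers

$$u(B)=w_j(B\cup\{q_j\}),\qquad B\in\mathcal B_{j-1},$$

since then $w_j(B)=w_{j-1}(B)-u(B)$, and all other values of $w_j$ are zero. These numbers satisfy

$$\sum_{B\in\mathcal B_{j-1},\ B\supseteq Z}u(B)=\nu_I(Z\cup\{q_j\})\qquad\text{for all }Z\subseteq Q_{j-1}\text{ with }|Z|\le d. \tag{11}$$

The right sides are stored counts. By Claim 13, the system (11) has a unique solution. It has at most $M$ equations, and hence at most $M$ unknowns, so Gaussian elimination solves it with $O(M^3)$ operations. Thus we can list the traces on $Q$ that occur in any interval $I$ in time $(M\log n)^{O(1)}$.

Finally, list the traces for the interval of all labels. There are at most $M$ of them, again by Claim 13. For each one, descend the binary tree, moving to the left child if the trace occurs there and to the right child otherwise. The leaf reached is the label of a stored set with that trace. This takes $O(M\log n)$ listings in all, and completes the proof. □
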